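# Curvature and the Limits of Randomized Smoothing Certificates: A Sharp Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual certificate for randomized smoothing can fall far below the true robustness of the smoothed classifier. Ettedgui et al. linked this gap to the curvature of the decision boundary by studying cones and wedges. We determine how large the gap can be over all boundaries of bounded curvature, in high dimension $d$. If the Gaussian noise has scale $\sigma$ and the radius of curvature is at least $\sigma\sqrt d/\kappa$, the largest ratio of true to certified radius tends to $\sqrt{(2-\kappa^2)/(2-2\kappa^2)}$ for $\kappa<1$, and to infinity for $\kappa\ge1$. A second transition occurs at radius $\sigma d^{1/4}$. Well above it, every smoothed classifier is locally close to a probit model, and $d+1$ noises give an asymptotically perfect certificate. Well below it, the curvature bound leaves the smoothed classifier locally unconstrained. For convex decision regions, the threshold for the probit approximation is $\sigma d^{1/8}$. Finally, between the scales $\sigma d^{1/4}$ and $\sigma\sqrt d$, we prove that $(1-o(1))d$ noises are necessary.

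## 1 Introduction

Randomized smoothing averages a base classifier over random perturbations of its input. The certificate of Cohen et al. [2] uses one number, the probability of the predicted class under Gaussian noise. It is exact for a linear base classifier and can be very conservative for others.

**Curvature as the source of the gap.** Ettedgui et al. [1] compare such single-noise certificates with the *perfect* certificate, which knows the whole classifier. For uniform noise and conical or wedge-shaped boundaries, they show that a sharper apex gives a larger gap, and they suggest training for high curvature. They also show how to close the gap by probing with more noises. Their general construction needs exponentially many, while two suffice for a known one-parameter family of cones. This raises two questions. How much can be gained at a given curvature? How many noises are needed when a curvature bound is the only prior information?

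**Closely related work.** Mohapatra et al. [3] and Levine et al. [4] find the best certificate given the value and gradient of the smoothed classifier. Their worst case is a slab, so the gain is limited. We show that, under a curvature bound, the same data asymptotically determine the perfect certificate. Li et al. [5] obtain a perfect certificate from one extra noise, which must be supported on the unknown decision region.

Our notion of curvature is that of Fawzi et al. [6]. They show that a classifier responds to random noise much like a linear one when its radius of curvature is of order $d$ times the distance to the boundary. They do not study smoothed classifiers.

On the probabilistic side, Chatterjee's second-order Poincaré inequality [7], combined with our variance bound, gives normality only above the scale $\sigma d^{1/3}$. To reach the sharp scale we use the martingale coupling of Eldan, Mikulincer and Zhai [8]. Our convex example is built from a random polyhedron of the kind introduced by Nazarov [9].

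**Our contributions.**

1. We compute the exact limit of the worst-case gap at each curvature. Balls are extremal (Theorem 1).
2. We prove a probit approximation above the scale $\sigma d^{1/4}$, or $\sigma d^{1/8}$ for convex regions, and construct examples showing that both scales are optimal (Theorems 2 and 3).
3. We find, to first order, the number of noises needed between the scales $\sigma d^{1/4}$ and $\sigma\sqrt d$ (Theorem 4).

## 2 General framework

By translation and scaling, we certify at $x=0$ with $\sigma=1$. Let $Z\sim\mathcal N(0,I_d)$ have density $q_0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $|\cdot|$ for the Euclidean norm, and $B(c,R)$ for an open ball. For a classifier $h:\mathbb R^d\to\{0,1\}$, put
$$F_h(\delta)=\mathbb E\,h(Z+\delta),\qquad a(h)=\Phi^{-1}(F_h(0)).$$

**Definition 1 (Certificates, after [1]).** The perfect certificate is
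$$\mathrm{PC}(h,\epsilon)=\inf_{|\delta|\le\epsilon}F_h(\delta).$$
Given a family $\mathcal Q\ni q_0$ of probability densities, called noises, and a class $\mathcal F\ni h$, the certificate with prior information is
$$\mathrm{NCP}(h,\epsilon,\mathcal Q,\mathcal F)=\inf\Big\{\mathrm{PC}(g,\epsilon):\ g\in\mathcal F,\ \textstyle\int gq=\int hq\ \text{ for all }q\in\mathcal Q\Big\}.$$

We call $\int hq$ the response of $h$ to $q$. With $a=a(h)$, the single-noise certificate of [2] is $\Phi(a-\epsilon)$, so
$$\Phi(a-\epsilon)\le \mathrm{NCP}\le\mathrm{PC}\le\Phi(a).\tag{1}$$
For $a>0$ it certifies the radius $a$. The true radius is $r(h)=\sup\{\epsilon:\mathrm{PC}(h,\epsilon)>1/2\}$.

**Definition 2 (Bounded curvature, after [6]).** The class $\mathcal F_R$ consists of the indicators of open sets $\Omega\ne\emptyset,\mathbb R^d$ such that every $y\in\partial\Omega$ has a unit vector $n(y)$ with
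$$B(y+Rn(y),R)\subset\Omega,\qquad B(y-Rn(y),R)\subset\Omega^c.$$
The subclass in which $\Omega$ or $\Omega^c$ is convex is denoted by $\mathcal C_R$.

In geometric terms, the boundary has reach at least $R$ [10]. Both classes shrink as $R$ grows. In all limits, $d\to\infty$, the radius $R$ may depend on $d$, and $\epsilon$ is fixed.

## 3 Limitations of single-noise certificates

### 3.1 The exact gap for Gaussian smoothing

***Intuition of Theorem 1.*** *The noise explores a region of radius $\sqrt d$. If $R$ is larger, the normal to the boundary keeps a preferred direction across this region, and the attacker can follow it. Curvature helps the defender only by adding variance to the score.*

**Theorem 1 (Worst-case underestimation).** *Fix $a\in\mathbb R$ and $\epsilon>0$, and suppose that $\sqrt d/R\to\kappa\in[0,\infty]$. Set*
$$\beta(\kappa)=\sqrt{\frac{2-2\kappa^2}{2-\kappa^2}}\ \ \text{ if }\kappa<1,\qquad \beta(\kappa)=0\ \ \text{ if }\kappa\ge1.$$
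*Then*
$$\sup_{h\in\mathcal F_R,\ a(h)=a}\mathrm{PC}(h,\epsilon)\ \longrightarrow\ \Phi\big(a-\beta(\kappa)\epsilon\big).$$
*The limit is approached by balls, or by half-spaces when $\kappa=0$. For $a>0$, the supremum of $r(h)/a$ over the same classifiers tends to $1/\beta(\kappa)\in[1,\infty]$.*

**Sketch of proof.** We write $h$ as the sign of a score with $1/R$-Lipschitz gradient. This score is nearly Gaussian under the noise. Its Hermite expansion shows that at least a fraction $\beta(\kappa)^2$ of its variance is linear. The score of a ball has degree two, which is the equality case. $\square$

For example, if $R=2\sqrt d$, no certification method can enlarge the certified radius by more than $8.1\%$ in the limit. Doubling it requires $\kappa\ge\sqrt{6/7}$.

### 3.2 Uniform smoothing

For the noise used in [1, Theorem 1], the transition also occurs when the radius of curvature equals the radius of the noise.

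**Proposition 1 (Uniform noise).** *In Theorem 1, define $a(h)$ and $\mathrm{PC}$ using the uniform distribution on $B(0,\sqrt d)$. If $\kappa<1$, then uniformly over $h\in\mathcal F_R$ with $a(h)=a$,*
$$\Phi(a-\epsilon)-o(1)\le\mathrm{PC}(h,\epsilon)\le\Phi(a-\beta(\kappa)\epsilon)+o(1).$$
*If $\kappa>1$, the supremum of $\mathrm{PC}(h,\epsilon)$ over these classifiers tends to $\Phi(a)$.*

## 4 Bypassing the limitations with a curvature prior

### 4.1 Approximation results

***Intuition of Theorem 2.*** *When $R\ll\sqrt d$, the boundary need not resemble a hyperplane. An attack still shifts the score by a deterministic amount, up to an error of order $1/R$. The score fluctuates by at least order $R/\sqrt d$, so this error is negligible while $R\gg d^{1/4}$.*

**Theorem 2 (Probit approximation).** *Let $h\in\mathcal F_R$ with $R\ge2(|a(h)|+1)$. There are $\bar a\in\mathbb R$ and $b\in\mathbb R^d$, with $|b|\le1$, such that for every $\delta$,*
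$$\big|F_h(\delta)-\Phi(\bar a+\langle b,\delta\rangle)\big|\le6\left((1+|\delta|)^2\,\frac{1+\sqrt d/R}{R}\right)^{2/3}.$$
*If $h\in\mathcal C_R$, the factor $1+\sqrt d/R$ can be replaced by its cube root.*

The error vanishes for $R\gg d^{1/4}$, and for $R\gg d^{1/8}$ in the convex case.

**Sketch of proof.** We couple the score with a Gaussian variable at $L^2$ distance $1/R$, then bound its variance from below. Convexity improves this bound because the eigenvalues of the Hessian cannot cancel. $\square$

### 4.2 Optimality of the thresholds

***Intuition of Theorem 3.*** *Small ripples in many coordinates add up to a random number generator inside the classifier. Since they lie in orthogonal directions, they cost little curvature. The classifier can use this randomness to imitate any other classifier.*

**Theorem 3 (Examples at the thresholds).**

1. *For all $\epsilon,\xi>0$ there are $c,d_0>0$ with the following property. For every $d\ge d_0$ and every classifier $g$ on $\mathbb R^d$, some $h\in\mathcal F_{cd^{1/4}}$ satisfies*
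$$\sup_{|\delta|\le\epsilon}|F_h(\delta)-F_g(\delta)|\le\xi.$$
2. *There are absolute constants $c,\epsilon_0>0$ such that, for all large $d$, some $h\in\mathcal C_{cd^{1/8}}$ satisfies $F_h(0)\ge3/4$ and $F_h(\pm\epsilon_0e_d)\le1/4$.*

A probit model is monotone along lines. It therefore has error at least $1/4$ at one of the three points in part 2. In that example $0<a(h)\le\epsilon_0$ by (1), so the hypothesis of Theorem 2 holds.

**Sketch of proof.** In part 1 we add a normalized sum of sines of frequency about $d^{1/4}$ to a regularized probit of $g$. Critical points of this sum could make the boundary singular. We remove them with one spare coordinate, which acts only where the noise is unlikely to fall. In part 2 we thicken a product of about $\sqrt d$ random polyhedra. $\square$

## 5 Discussion on computational cost

***Intuition of Theorem 4.*** *A probit model has $d+1$ parameters, which finite differences recover. With substantially fewer noises, a twist of space can make a half-space robust without changing any response.*

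**Theorem 4 (Number of noises).**

1. *Let $\mathcal Q$ consist of $q_0$ and its translates by $e_1/d,\dots,e_d/d$. Let $\mathcal F=\mathcal F_R$ with $R/d^{1/4}\to\infty$, or $\mathcal F=\mathcal C_R$ with $R/d^{1/8}\to\infty$. Uniformly over $h\in\mathcal F$, both $\mathrm{PC}(h,\epsilon)$ and $\mathrm{NCP}(h,\epsilon,\mathcal Q,\mathcal F)$ equal*
$$\Phi\left(a-\epsilon\,\frac{|\nabla F_h(0)|}{\varphi(a)}\right)+o(1),\qquad a=a(h).$$

2. *There is an absolute constant $C$ with the following property. Let $R\ge1$ and $\mathcal Q\ni q_0$, and assume one of two conditions:*

   *(a) $a\in\mathbb R$ is arbitrary, each noise is isotropic about some center, and the centers span a subspace of dimension at most $d-CR^2$. The family may be infinite.*

   *(b) $a=0$, and $\mathcal Q$ consists of at most $d-CR^2$ arbitrary noises. Each may be chosen from the responses to the earlier ones.*

   *Then some $h\in\mathcal F_R$ with $a(h)=a$ satisfies, for all $\epsilon>0$,*
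$$\mathrm{NCP}(h,\epsilon,\mathcal Q,\mathcal F_R)=\Phi(a-\epsilon),\qquad \mathrm{PC}(h,\epsilon)\ge\Phi(a)-2\left(\frac{(1+\epsilon)^2}{R}\right)^{2/3}.$$

**Sketch of proof.** Part 1 follows from Theorem 2. For part 2 we rotate each pair of coordinates by an angle depending on its norm. This preserves isotropic distributions and cancels the mean gradient of a linear score. For arbitrary noises, the Borsuk–Ulam theorem selects the score. $\square$

Thus, for $d^{1/4}\ll R\ll\sqrt d$, an asymptotically perfect certificate on $\mathcal F_R$ costs $(1+o(1))d$ noises. With any fixed fraction fewer, the gap can be asymptotically as large as (1) allows. Concentric noises fail already at $R=\sqrt{d/C}$, however many are used.

## 6 Conclusion & Future Works

**Scope.** As in [1], responses are assumed exact. Our sharpness statements concern the limit $d\to\infty$. Boundaries with corners, such as those of ReLU networks, do not belong to $\mathcal F_R$.

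**Open questions.** We have not determined the optimal constant in Proposition 1 for $0<\kappa<1$. We also do not know whether the lower bound for arbitrary noises extends to $a\ne0$.

**Conclusion.** A radius of curvature of order $\sigma\sqrt d$ or less is necessary for any asymptotic gain over the Gaussian single-noise certificate. As long as the radius stays well above $\sigma d^{1/4}$, linearly many noises collect all of that gain.

## A Preliminary lemmas

We use the following standard facts.

- **Poincaré inequality:** $\operatorname{Var}u(Z)\le\mathbb E|\nabla u(Z)|^2$.
- **Gaussian isoperimetry:** if $\mathbb P(Z\in S)=\Phi(a)$, then $\mathbb P(\operatorname{dist}(Z,S)>t)\le\Phi(-a-t)$ for $t>0$.
- **Norm concentration:** $\mathbb P(\big||Z|-\sqrt d\big|>t)\le2e^{-ct^2}$ for an absolute $c>0$.
- **Singular values [11]:** for $p\ge q$, the least singular value of a $p\times q$ standard Gaussian matrix is at least $\sqrt p-\sqrt q-t$, except with probability $e^{-t^2/2}$.

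The first lemma is a quantitative form of the classical link between reach and $C^{1,1}$ regularity.

**Lemma 1 (Curvature and scores).**

1. *Suppose that $f$ takes both signs, $\nabla f$ is $L$-Lipschitz with $L>0$, and $|\nabla f|\ge LR$ on $\{f=0\}$. Then $\mathbb 1\{f>0\}\in\mathcal F_R$.*
2. *Let $h=\mathbb 1_\Omega\in\mathcal F_R$, and let $D$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Then $h=\mathbb 1\{f>0\}$ for a function $f$ with $1/R$-Lipschitz gradient such that*
$$|\nabla f|\ge1-|D|/R,\qquad \mathbb E|\nabla f(Z)|\ge1-(|a(h)|+1)/R.$$
*One can take $|\nabla f|\le1$. If $h\in\mathcal C_R$, one can instead take $f$ concave or convex.*

*Proof.* 1. Let $f(y)=0$ and $n=\nabla f(y)/|\nabla f(y)|$. If $|v-Rn|<R$, then $|v|^2<2R\langle n,v\rangle$, so
$$f(y+v)\ge LR\langle n,v\rangle-L|v|^2/2>0.$$
In the same way $f<0$ on the opposite ball.

2. Let $y$ be a boundary point nearest to $z$. The ball $B(z,|D(z)|)$ is disjoint from the ball touching $y$ on the other side of the boundary. This forces $z=y+D(z)n(y)$.

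Put $K=\{c:B(c,R)\subset\Omega\}=\{D\ge R\}$. Since $D$ is 1-Lipschitz and $y+Rn(y)\in K$,
$$R-\operatorname{dist}(z,K)=\min(D(z),R).\tag{2}$$
Let $\theta(t)=t-t|t|/(2R)$ on $[-R,R]$, extended by the constants $\pm R/2$, and set $f=\theta(D)$. This function is 1-Lipschitz. By (2),
$$f(z)=\sup_{c\in K}u(z-c),\qquad u(z)=\theta(R-|z|).$$
The function $u$ is $C^1$. It equals $(R^2-|z|^2)/(2R)$ for $|z|\le R$, equals $(2R-|z|)^2/(2R)-R/2$ for $R\le|z|\le2R$, and is constant beyond. Its Hessian is at least $-I/R$ on each piece. Hence $f+|z|^2/(2R)$ is a supremum of convex functions, and is convex.

Exchanging the two sides of the boundary shows that $-f+|z|^2/(2R)$ is also convex. Every mollification of $f$ thus has Hessian between $-I/R$ and $I/R$, so $\nabla f$ exists and is $1/R$-Lipschitz. Where $|D(z)|<R$, the function $f$ touches a translate of $u$ from above at $z$, which gives $|\nabla f(z)|=1-|D(z)|/R$. Elsewhere the pointwise bound is trivial.

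If $\Omega$ is convex, so is $K$, and we may use $f=(R^2-\operatorname{dist}(\cdot,K)^2)/(2R)$. This function is concave. Its gradient $(P_Kz-z)/R$, where $P_K$ is the projection onto $K$, is $1/R$-Lipschitz. The pointwise bound follows from (2). If $\Omega^c$ is convex, apply this to its interior and change the sign.

Finally, with $a=a(h)$, isoperimetry gives $\mathbb P(|D(Z)|>t)\le\Phi(a-t)+\Phi(-a-t)$. Integrating yields $\mathbb E|D(Z)|\le\mathbb E|a+Z_1|\le|a|+1$. $\square$

For a nonconstant $f$ with $L$-Lipschitz gradient, write
$$\mu=\mathbb Ef(Z),\qquad m=\mathbb E\nabla f(Z),\qquad s^2=\operatorname{Var}f(Z),\qquad A=\mathbb E|\nabla f(Z)|^2.$$

**Lemma 2 (Normal approximation).** *For every $\delta$,*
$$\left|\mathbb P(f(Z+\delta)>0)-\Phi\Big(\frac{\mu+\langle m,\delta\rangle}{s}\Big)\right|\le2\left(\frac{L(1+|\delta|)^2}{s}\right)^{2/3}.$$

*Proof.* We follow the coupling idea of [8]. Let $Z=B_1$ for a Brownian motion $(B_t)$. The Clark–Ocone formula reads
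$$f(Z)=\mu+\int_0^1\langle M_t(B_t),dB_t\rangle,\qquad M_t(y)=\mathbb E\nabla f(y+\sqrt{1-t}\,Z).$$
Write $M_t(B_t)=X_tU_t$ with $X_t\ge0$ and $|U_t|=1$, taking $U_t=e_1$ when $X_t=0$. By Lévy's characterization, $dW_t=\langle U_t,dB_t\rangle$ defines a Brownian motion.

Put $v_t=(\mathbb EX_t^2)^{1/2}$. Itô's isometry gives $\int_0^1v_t^2\,dt=s^2$, so $G=s^{-1}\int_0^1v_t\,dW_t$ is standard normal. Since $M_t$ is $L$-Lipschitz, the Poincaré inequality gives $\operatorname{Var}X_t\le tL^2$. Therefore
$$\mathbb E(f(Z)-\mu-sG)^2=\int_0^12v_t(v_t-\mathbb EX_t)\,dt\le2\int_0^1\operatorname{Var}X_t\,dt\le L^2.$$
Taylor's formula, together with the Poincaré inequality for $\langle\nabla f,\delta\rangle$, gives
$$\|f(Z+\delta)-f(Z)-\langle m,\delta\rangle\|_{L^2}\le L|\delta|+L|\delta|^2/2.$$
So $f(Z+\delta)/s$ is within $\eta=L(1+|\delta|)^2/s$ of $G+(\mu+\langle m,\delta\rangle)/s$ in $L^2$. By Chebyshev's inequality, the error in the statement is at most $t+\eta^2/t^2$ for every $t>0$. Take $t=\eta^{2/3}$. $\square$

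**Lemma 3 (Variance bounds).** *Put $\lambda=L\sqrt d$. Then*
$$|m|^2\ge A-\lambda^2,\qquad |m|^2\le s^2\le|m|^2+\lambda^2/2.\tag{3}$$
*If $A\ge1/4$, then $s\ge\frac14(1+\lambda)^{-1}$. If moreover $f$ is convex or concave, then $s\ge\frac14(1+\lambda)^{-1/3}$.*

*Proof.* Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $f$, and put $H=\mathbb E\|\nabla^2f(Z)\|_F^2\le\lambda^2$. The standard identities are
$$s^2=\sum_{j\ge1}w_j,\quad A=\sum_jjw_j,\quad H=\sum_jj(j-1)w_j,\quad w_1=|m|^2,\quad w_2=\tfrac12\|\mathbb E\nabla^2f(Z)\|_F^2.$$
They give $A-w_1\le H$ and $s^2-w_1\le H/2$, which prove (3). The Cauchy–Schwarz inequality gives
$$A^2\le s^2(A+H).\tag{4}$$
For $A\ge1/4$, this implies $s^2\ge1/(4+16\lambda^2)$, and hence the first lower bound.

If $f$ is convex or concave, the eigenvalues of its Hessian all have the same sign. Thus
$$H\le L\,|\operatorname{tr}\mathbb E\nabla^2f(Z)|\le L\sqrt{2dw_2}\le\sqrt2\,\lambda s.$$
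When $H\le A$, (4) gives $s^2\ge1/8$. When $H>A$, it gives $1/16\le2\sqrt2\,\lambda s^3$. Both imply the second lower bound. $\square$

## B Proofs of Section 3

### B.1 Proof of Theorem 1

*Upper bound.* For $\kappa\ge1$ this is (1). For $\kappa<1$, take $f$ from Lemma 1. Uniformly in $h$, we have $A\ge1-o(1)$. By (3), $s^2\ge|m|^2\ge1-\kappa^2-o(1)$ and
$$\frac{|m|^2}{s^2}\ge\frac{1-\kappa^2}{1-\kappa^2/2}-o(1)=\beta(\kappa)^2-o(1).\tag{5}$$
Since $L=1/R\to0$, the error in Lemma 2 vanishes. Taking $\delta=0$ shows that $\mu/s\to a$. Taking $\delta=-\epsilon m/|m|$ gives the bound.

*Lower bound.* For $\kappa=0$, use a half-space. Otherwise fix $0<\lambda<\min(\kappa,1)$ and put $t=\sqrt{\lambda^{-2}-1}$. Let $h$ be the indicator of the ball with center $t\sqrt d\,e_1$ and Gaussian measure $\Phi(a)$. Uniformly for $|\delta|\le\epsilon$,
$$\frac{|Z+\delta-t\sqrt d\,e_1|^2-d/\lambda^2}{\sqrt d}=\frac{|Z|^2-d}{\sqrt d}-2tZ_1-2t\delta_1+o_{\mathbb P}(1).$$
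The first two terms on the right together converge in law to $\mathcal N(0,2+4t^2)$. The radius of the ball is therefore $(1+o(1))\sqrt d/\lambda$, which eventually exceeds $R$. Moreover,
$$F_h(\delta)=\Phi\Big(a+\frac{2t\delta_1}{\sqrt{2+4t^2}}\Big)+o(1)=\Phi(a+\beta(\lambda)\delta_1)+o(1).$$
Now let $\lambda$ increase to $\min(\kappa,1)$.

The statement about $r(h)$ follows because $\Phi(a-\beta\epsilon)$ is above $1/2$ for $\epsilon<a/\beta$ and below $1/2$ for $\epsilon>a/\beta$. $\square$

### B.2 Proof of Proposition 1

Couple the uniform vector $U$ with $Z$ so that they have the same direction. Then $|U|=\sqrt d+O_{\mathbb P}(d^{-1/2})$ and $\mathbb E|U-Z|=O(1)$.

Let $\kappa<1$, and take $D$ and $f$ from Lemma 1, with $|\nabla f|\le1$. The Poincaré inequality gives $\mathbb E|D(U)-\mathbb ED(Z)|=O(1)$. Since $\mathbb P(D(U)>0)=\Phi(a)$ is fixed in $(0,1)$, it follows that $\mathbb ED(Z)=O(1)$, and so $\mathbb E|D(Z)|=O(1)$. Hence $A\to1$ and (5) holds.

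The variable $Y=\langle\nabla f(Z),Z\rangle/\sqrt d$ has mean $\tau\in[-1,1]$. By the Poincaré inequality, its variance is at most $2/R^2+2/d$. Taylor's formula now gives, uniformly for $|\delta|\le\epsilon$,
$$f(U+\delta)=f(Z+\delta)-\tau(|Z|-\sqrt d)+o_{\mathbb P}(1)=\tilde f(Z+\delta)+o_{\mathbb P}(1),$$
where $\tilde f(z)=f(z)-\tau(|z|^2-d)/(2\sqrt d)$.

Integration by parts gives $\mathbb E[f(Z)(|Z|^2-d)]=\tau\sqrt d$. Thus $\tilde f$ is obtained from $f$ by removing its orthogonal projection onto $|z|^2-d$. It has the same $m$, and its variance lies in $[|m|^2,s^2]$. The Lipschitz constant of its gradient tends to zero.

Apply Lemma 2 to $\tilde f$ plus arbitrary constants. Since $|m|$ is bounded below, the $o_{\mathbb P}(1)$ term is negligible, and
$$\mathbb E\,h(U+\delta)=\Phi(a+\langle b,\delta\rangle)+o(1),\qquad\beta(\kappa)-o(1)\le|b|\le1.$$

For $\kappa>1$, fix $\lambda\in(\kappa^{-2},1)$ and put $k=\lfloor\lambda d\rfloor$. The variable $(\sum_{i\le k}U_i^2-k)/\sqrt d$ converges in law to $\mathcal N(0,2\lambda(1-\lambda))$, and a bounded shift of $U$ changes it by $o_{\mathbb P}(1)$. Take the cylinder $\{\sum_{i\le k}z_i^2<\rho^2\}$ of probability $\Phi(a)$. Its radius $\rho\sim\sqrt{\lambda d}$ eventually exceeds $R$, and its perfect certificate tends to $\Phi(a)$. $\square$

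## C Proofs of Section 4

### C.1 Proof of Theorem 2

Lemma 1 gives a score with $L=1/R$ and $A\ge1/4$. Set $\bar a=\mu/s$ and $b=m/s$, so that $|b|\le1$ by (3). Insert the lower bounds of Lemma 3 into Lemma 2, and use $2\cdot4^{2/3}<6$. $\square$

### C.2 Proof of Theorem 3, part 1

*Step 1: regularization.* Assume $\xi<1$. Choose $\rho\in(0,1)$ with $(1-\rho)\epsilon\le\xi/3$, and put
$$g_\rho(z)=\mathbb E\,g(\rho z+\sqrt{1-\rho^2}\,Z),\qquad\psi=\Phi^{-1}\big(\xi/3+(1-2\xi/3)g_\rho\big).$$
Differentiating the Gaussian kernel bounds the first two directional derivatives of $g_\rho$ in terms of $\rho$ alone. So $|\psi|$, $|\nabla\psi|$ and $\|\nabla^2\psi\|_{\rm op}$ are at most some $M=M(\epsilon,\xi)$. Also $\mathbb Eg_\rho(Z+\delta)=F_g(\rho\delta)$, and $F_g$ is 1-Lipschitz. Hence
$$|\mathbb E\,\Phi(\psi(Z+\delta))-F_g(\delta)|\le2\xi/3\qquad(|\delta|\le\epsilon).\tag{6}$$

*Step 2: construction.* Write $z=(u,w)\in\mathbb R^n\times\mathbb R$, with $n=d-1$. Put $\omega=n^{1/4}$, $\Lambda=\sqrt n/100$, and
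$$S(u)=\sqrt{\frac2n}\sum_i\sin(\omega u_i),\qquad V(u)=\frac1n\sum_i\cos^2(\omega u_i).$$
Fix two smooth functions on $\mathbb R$ with bounded second derivatives:

- a cutoff $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$, with $|\chi'|\le10$;
- a function $T$ with $T(t)=t$ on $[-1,1]$, $|T|\le2$ and $|T'|\le1$.

Define $h=\mathbb 1\{f>0\}$, where $f=\psi+f_0$ and
$$f_0(u,w)=S(u)+\omega w-\Lambda\,\chi(V(u))\,T(\omega w/\Lambda).$$

*Step 3: curvature.* Direct differentiation gives
$$|\nabla S|=\omega\sqrt{2V},\qquad\|\nabla^2S\|_{\rm op}\le\sqrt2,\qquad|\nabla V|\le\frac\omega{\sqrt n},\qquad\|\nabla^2V\|_{\rm op}\le\frac{2\omega^2}n.$$
Where $V\le1/8$, we have $\partial_wf_0=\omega$. Where $V>1/8$, we have
$$|\nabla_uf_0|\ge\omega/2-20\Lambda\omega/\sqrt n=3\omega/10.$$
So $|\nabla f|\ge\omega/4$ everywhere once $d$ is large.

The $uu$, $uw$ and $ww$ blocks of the Hessian of the last term of $f_0$ have norms $O(\Lambda\omega^2/n)$, $O(\omega^2/\sqrt n)$ and $O(\omega^2/\Lambda)$. All three are $O(1)$. Thus $\nabla f$ is $(M+C)$-Lipschitz for an absolute $C$. Letting $w\to\pm\infty$ shows that $f$ takes both signs. Lemma 1 gives $h\in\mathcal F_{\omega/(4(M+C))}$.

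*Step 4: the smoothed classifier.* Let $X=Z+\delta$ with $|\delta|\le\epsilon$, and evaluate $S$ and $V$ at its first $n$ coordinates. All estimates below are uniform in $g$ and $\delta$. In probability, $V\to1/2$ and $\omega X_d/\Lambda\to0$. Therefore $f(X)=\psi(X)+S$ with probability $1-o(1)$.

Write $X=Y+\omega^{-1/2}Z'$, where $Y\sim\mathcal N(\delta,(1-1/\omega)I)$ and $Z'$ is an independent standard Gaussian vector. Given $Y$, the variance of $\psi(X)$ is at most $M^2/\omega$. So $\psi(X)=\bar\psi(Y)+o_{\mathbb P}(1)$, where $\bar\psi(Y)=\mathbb E[\psi(X)\mid Y]$.

Given $Y$, the variables $\sin(\omega X_i)$ are bounded and independent. Their means have size at most $e^{-\omega/2}$, and their second moments are $1/2+O(e^{-2\omega})$. By the Berry–Esseen theorem, the conditional distribution function of $S$ converges to $\Phi$, uniformly in $Y$. Hence
$$F_h(\delta)=\mathbb E\,\Phi(\bar\psi(Y))+o(1)=\mathbb E\,\Phi(\psi(X))+o(1).$$
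Together with (6), this proves the claim. $\square$

### C.3 Proof of Theorem 3, part 2

Here $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 4 (Distance to a random polyhedron).** *For large $k$ there is a closed convex set $K\subset\mathbb R^k$ such that, for $Z\sim\mathcal N(0,I_k)$,*
$$\mathbb E\operatorname{dist}(Z,K)^2\ge c/\sqrt k,\qquad\mathbb E\operatorname{dist}(Z,K)^4\le C/k.$$

*Proof.* Put $r=k^{1/4}$ and $N=\lfloor1/\Phi(-r)\rfloor\le e^{r^2}$. Following [9], take independent standard Gaussian vectors $G_1,\dots,G_N$ and set
$$K=\{z:\langle G_j,z\rangle\le r^3\text{ for all }j\}.$$
Fix $z$ with $|z|=r^2+\tau$ and $|\tau|\le r$. The variables $y_j=(\langle G_j,z\rangle-r^3)/r$ are independent, with
$$\mathbb P(y_j>y)=\Phi\Big(-r-\frac{(y-\tau)r}{r^2+\tau}\Big).$$
The function $\log\Phi$ is concave, and $\varphi(r)/\Phi(-r)\in[r,r+1/r]$. So for some $\vartheta\in[1/2,2]$,
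$$N\,\mathbb P(y_1>y)\le e^{2|\tau|-\vartheta y}\qquad\text{for all }y\in\mathbb R.\tag{7}$$

*Lower bound.* If $|\tau|\le1$, the same estimate of the Gaussian tail gives $N\,\mathbb P(y_1>1)\ge N\Phi(-r-3/r)\ge c$. So some $y_j$ exceeds $1$ with probability at least $c$. Also $\max_j|G_j|\le2r^2$, except with probability $2Ne^{-ck}=o(1)$. When both events hold, $\operatorname{dist}(z,K)\ge1/(2r)$. Averaging over $Z$ and $K$ gives $\mathbb E\operatorname{dist}(Z,K)^2\ge c/r^2$.

*Upper bound.* Let $J=\{j:y_j>-1\}$ and $Q=\sum_{j\in J}(1+y_j^2)$. By (7), for each integer $\ell\ge1$,
$$N\,\mathbb E\big[(1+y_1^2)^\ell\,\mathbb 1\{y_1>-1\}\big]\le C_\ell e^{2|\tau|}.$$
Expanding the power and using independence gives $\mathbb EQ^\ell\le C'_\ell e^{2\ell|\tau|}$. In particular,
$$\mathbb P(Q>r^2/4)\le Ce^{12|\tau|}r^{-12}.$$

Condition on all the $y_j$, and suppose that $Q\le r^2/4$. The projections $H_j$ of the $G_j$ onto $z^\perp$ are still independent standard Gaussian vectors. Since $|J|\le\sqrt k$, the matrix $(H_j)_{j\in J}$ has least singular value at least $r^2/2$, except with probability $e^{-ck}$. On this event, let $v\in z^\perp$ be the least-norm solution of $\langle H_j,v\rangle=ry_j$ for $j\in J$, with $v=0$ if $J$ is empty. Then
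$$|v|\le2\sqrt Q/r\le1,$$
and $z-v$ satisfies every constraint indexed by $J$.

For $i\notin J$, the vector $H_i$ is conditionally independent of $v$. So $z-v$ violates constraint $i$ with conditional probability at most $e^{-r^2y_i^2/2}$. Group these indices by the integer $\ell\ge1$ with $-\ell-1<y_i\le-\ell$. By (7), the total probability of a violation is at most
$$\sum_{\ell\ge1}e^{2|\tau|+2(\ell+1)-r^2\ell^2/2}\le Ce^{2|\tau|-r^2/2}.$$
On the failure events we use $\operatorname{dist}(z,K)\le|z|\le2r^2$, which holds because $0\in K$. Altogether,
$$\mathbb E_K\operatorname{dist}(z,K)^4\le16r^{-4}\,\mathbb EQ^2+Cr^8e^{12|\tau|}r^{-12}\le Ce^{12|\tau|}r^{-4}.$$
Now integrate over $Z$, using norm concentration. The region $|\tau|>r$ contributes at most $Ck^2e^{-cr^2}$. Hence $\mathbb E\operatorname{dist}(Z,K)^4\le C/r^4$.

*Choice of $K$.* Put $M_p(K)=r^p\,\mathbb E_Z\operatorname{dist}(Z,K)^p$. By the two bounds, there is an absolute $\eta>0$ such that $\mathbb E_K[M_2-\eta M_4]\ge c$. Pick $K$ with $M_2-\eta M_4\ge c$. Then $M_2\ge c$, and $\eta M_4\le M_2\le\sqrt{M_4}$ gives $M_4\le\eta^{-2}$. $\square$

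To prove the theorem, let $k=\lfloor\sqrt{d-1}\rfloor$, and split the first $k^2$ coordinates into blocks $z^{(1)},\dots,z^{(k)}\in\mathbb R^k$. The function
$$W(z)=\sum_{j=1}^k\operatorname{dist}(z^{(j)},K)^2+z_d^2$$
is the squared distance to a closed convex set. By Lemma 4, the sum over blocks has Gaussian mean $\mu\ge c\sqrt k$ and variance at most $C$.

Take $h=\mathbb 1\{W<R^2\}$ with $R^2=\mu+t$, where $t>0$. Then $R\ge cd^{1/8}$. Lemma 1, applied to $(R^2-W)/(2R)$, gives $h\in\mathcal C_R$.

The variable $W(Z\pm\epsilon e_d)$ has mean $\mu+1+\epsilon^2$ and variance at most $C+2+4\epsilon^2$. By Chebyshev's inequality, a large absolute $t$ ensures $F_h(0)\ge3/4$. A large absolute $\epsilon_0$ then ensures $F_h(\pm\epsilon_0e_d)\le1/4$. $\square$

## D Proofs of Section 5

### D.1 Proof of Theorem 4, part 1

Differentiating (1) at $\epsilon=0$ gives $|\nabla F_h(0)|\le\varphi(a)$. So the two certificates and the displayed formula all lie in $[\Phi(a-\epsilon),\Phi(a)]$. The length of this interval tends to zero as $|a|\to\infty$. It therefore suffices to treat $a$ in a fixed bounded interval.

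By Theorem 2, $\bar a-a\to0$, and
$$E(\delta)=F_h(\delta)-\Phi(a+\langle b,\delta\rangle)$$
tends to zero uniformly in $h$ and in bounded $\delta$. For a unit vector $v$, we have $\partial_v^2F_h(\delta)=\mathbb E[h(Z+\delta)(\langle Z,v\rangle^2-1)]\in[-1,1]$. Hence $|\partial_v^2E|\le2$, and for $0<t\le1$,
$$|\nabla E(0)|\le t+\frac2t\sup_{|\delta|\le1}|E(\delta)|.$$
This shows that $|\nabla F_h(0)-\varphi(a)b|\to0$, which proves the formula for $\mathrm{PC}$.

Suppose that $g\in\mathcal F$ has the same responses as $h$. Then $a(g)=a(h)$, and $F_g-F_h$ vanishes at $0$ and at each $e_i/d$. The bound on second derivatives gives $|\partial_i(F_g-F_h)(0)|\le1/d$. The two gradients thus differ by at most $d^{-1/2}$, so $\mathrm{PC}(g,\epsilon)=\mathrm{PC}(h,\epsilon)+o(1)$ uniformly in $g$. $\square$

### D.2 Proof of Theorem 4, part 2

*The twist.* Identify $\mathbb R^2$ with $\mathbb C$, and set
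$$\mathsf T(\zeta)=e^{i\alpha(|\zeta|^2/2)}\zeta,\qquad\alpha(t)=2\pi(1+t)e^{-t}.$$
This diffeomorphism preserves the norm and Lebesgue measure. Both it and its inverse have bounded first and second derivatives.

For a standard Gaussian $\zeta\in\mathbb R^2$, the variable $|\zeta|^2/2$ is exponential with mean one. By integration by parts, the mean Jacobian of $\mathsf T$ is $\mathbb E[\mathsf T(\zeta)\zeta^\top]$. Conditioning on $|\zeta|$ shows that this matrix is multiplication by the complex number
$$\int_0^\infty te^{-t}e^{i\alpha(t)}\,dt=\int_0^1e^{2\pi iu}\,du=0.$$

For an even $p\le d$, let $\mathbf T$ apply $\mathsf T$ to each consecutive pair among the first $p$ coordinates, and fix the others. For a nonzero $v\in\mathbb R^p\subset\mathbb R^d$, put
$$f_v(z)=\langle v,\mathbf Tz\rangle/|v|,\qquad h_{v,a}=\mathbb 1\{a+f_v>0\}.$$
Then $f_v(Z)$ is standard normal and $\mathbb E\nabla f_v(Z)=0$. The Jacobian of $\mathbf T$ and the Hessian of $f_v$ are block diagonal. So, for an absolute $C_0\ge1$,
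$$|\nabla f_v|\ge1/C_0,\qquad\|\nabla^2f_v\|_{\rm op}\le C_0\|v\|_\infty/|v|.$$

Let $k$ be the least even integer with $k\ge C_0^4R^2$, and choose $C$ so that $CR^2\ge k+1$ for all $R\ge1$. Call $v$ *flat* if $|v|\ge\sqrt k\,\|v\|_\infty$. For flat $v$, Lemmas 1 and 2 with $L=1/(C_0R)$ give
$$h_{v,a}\in\mathcal F_R,\qquad a(h_{v,a})=a,\qquad\mathrm{PC}(h_{v,a},\epsilon)\ge\Phi(a)-2\big((1+\epsilon)^2/R\big)^{2/3}.$$
It remains to find a flat $v$ and a half-space with the same responses as $h_{v,a}$. Such a half-space lies in $\mathcal F_R$ and has perfect certificate $\Phi(a-\epsilon)$. By (1), this forces $\mathrm{NCP}=\Phi(a-\epsilon)$.

*Case (a).* Choose orthonormal coordinates whose first $k$ axes are orthogonal to all the centers. Take $p=k$ and $v=(1,\dots,1)$. Then $\mathbf T$ preserves Lebesgue measure and the distance to each center, so it preserves every noise. Hence $h_{v,a}$ has the same responses as $\mathbb 1\{a+\langle v,z\rangle/|v|>0\}$.

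*Case (b).* Let $q^{(1)},\dots,q^{(n)}$ be the noises used when every response equals $1/2$. Take $p=2\lfloor d/2\rfloor$, so that $n\le p-k$.

Let $\mathcal E\subset\mathbb R^p$ consist of the vectors $(P(1),\dots,P(p))$, where $P$ is a polynomial of degree at most $n$. This space has dimension $n+1$, and each of its nonzero vectors has at least $k$ nonzero coordinates. By compactness, the $k$-th largest absolute coordinate is at least some $\eta>0$ on the unit sphere of $\mathcal E$. For $y$ on this sphere, let $v(y)$ be $y/\eta$ with each coordinate clipped to $[-1,1]$. The map $y\mapsto v(y)$ is continuous and odd, and its values are flat.

The zero set of each $f_v$ has Lebesgue measure zero. Therefore
$$y\longmapsto\Big(\int h_{v(y),0}\,q^{(j)}-\frac12\Big)_{j\le n}$$
is odd, and it is continuous by dominated convergence. By the Borsuk–Ulam theorem, a continuous odd map from $S^n$ to $\mathbb R^n$ has a zero. So some $h_{v,0}$ with $v$ flat responds $1/2$ to every $q^{(j)}$.

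Since $n\le d-1$, the same theorem gives a half-space with boundary through the origin whose responses are also all $1/2$. These two classifiers produce the same sequence of noises and the same responses. $\square$
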